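\documentclass[reqno]{amsart}
\usepackage{amssymb,bm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ivecs}{\mathbb{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UASC}{\mathbf{UASC}}
\DeclareMathOperator{\Pos}{Pos}

\begin{document}

\title[A Convex Potential for String-Averaging]{A Convex Potential for String-Averaging with Infinitely Many Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A string-averaging algorithm looks for a common point of closed convex sets by applying several finite sequences of projections to its current point and averaging the results. Kong, Pajoohesh, and Herman proved five convergence theorems for such algorithms in $\R^n$, allowing infinitely many sets, arbitrarily long strings, arbitrarily small weights, and summable perturbations. We give a short proof of all five. Its main tool is the convex function $\|y\|^2-d(y,F)^2$, where $F$ is the complement of a small ball around a cluster point of the iterates. Under the hypotheses of their first, third, or fifth theorem, no step of a string increases this function, and those three theorems follow from that one fact. Perturbations need no separate argument.
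\end{abstract}

\maketitle

\section{Introduction}

In a \emph{convex feasibility problem} one is given closed convex sets and asked to approximate a point they have in common. \emph{String-averaging}, which was introduced in \cite{CEH01}, does this by combining sequential and parallel use of the projections onto the sets. Kong, Pajoohesh, and Herman \cite{KPH18} established five convergence theorems for string-averaging with countably many sets in $\R^n$. Their proofs take the theorems one at a time and pass through more than thirty auxiliary statements. Here we obtain all five theorems, at full strength, from two short lemmas and the Cauchy--Schwarz inequality.

For finitely many sets and strings of length one, results of this kind are much older. Aharoni and Censor \cite{AhCe89} showed that averaged relaxed projections converge to a point of every set that receives infinite total weight, and \cite{CRZ22} extends this to continuous cutters. Conditions in which a series indexed by blocks of iterations must diverge appear in \cite[Thm.~3.20]{BaBo96} and \cite{Szwa07}. Infinitely many sets are allowed in \cite{Comb97}, again with strings of length one. The recent paper \cite{BaCe26} treats a more general form of string-averaging for infinitely many operators on a Hilbert space. It assumes that the weights are bounded away from zero and that each operator recurs with bounded gaps, so it does not contain the theorems of \cite{KPH18}. We know of no earlier proof of those theorems other than the original one.

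\subsection{Notation and Definitions}

Let $\CC=\{C_1,C_2,\dots\}$ be a collection of closed convex subsets of $\R^n$ with $\bigcap\CC\neq\emptyset$. We write $d(y,Z)$ for the Euclidean distance from $y$ to a set $Z$, and $P_i(y)$ for the point of $C_i$ nearest to $y$. Fix a tolerance $\epsilon\geq0$ and put
\[
P_i^\epsilon(y)=
\begin{cases}
P_i(y)&\text{if }d(y,C_i)\geq\epsilon,\\
y&\text{otherwise.}
\end{cases}
\]
The choice $\epsilon=0$ gives the ordinary projections. We always have $d(P_i^\epsilon(y),C_i)\leq\epsilon$ and
\begin{equation}\label{eq:step}
\|P_i^\epsilon(y)-c\|^2\leq\|y-c\|^2-\|P_i^\epsilon(y)-y\|^2
\qquad\text{for all }c\in C_i.
\end{equation}
Indeed, \eqref{eq:step} is trivial when $P_i^\epsilon(y)=y$, and otherwise it is a rearrangement of the standard inequality $(y-P_i(y))\cdot(c-P_i(y))\leq0$.

An \emph{index vector} is a nonempty finite sequence $\iota=(\iota_1,\dots,\iota_m)$ of positive integers, and $m$ is its \emph{length}. Its \emph{string} from a point $y_0$ is the sequence $y_0,y_1,\dots,y_m$ given by $y_q=P^\epsilon_{\iota_q}(y_{q-1})$. The end-point $y_m$ is denoted by $P^\epsilon[\iota](y_0)$. The set of index vectors is $\Ivecs$, and $\Ivecs\langle j\rangle$ consists of those that have $j$ as an entry. A \emph{weight function} is a finitely supported map $\Ivecs\to[0,1]$ whose values add up to $1$.

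Throughout the paper, $w^0,w^1,\dots$ are weight functions, $\bm v^0,\bm v^1,\dots\in\R^n$ are \emph{perturbation vectors} with $\sum_k\|\bm v^k\|<\infty$, the point $x^0\in\R^n$ is arbitrary, and
\begin{equation}\label{eq:alg}
x^{k+1}=\Bigl(\sum_{\iota\in\Ivecs}w^k(\iota)\,P^\epsilon[\iota](x^k)\Bigr)+\bm v^k
\qquad\text{for }k\geq0.
\end{equation}
Our theorems are invariant under translation. We therefore assume that $0\in\bigcap\CC$, and that $0$ is an interior point of $\bigcap\CC$ if that set has one.

\subsection{Outline of the Main Results}

One of the theorems of \cite{KPH18} assumes the following condition, which every finite collection satisfies:
\[
\UASC(\CC):\qquad
d\Bigl(p,\ \bigcup\{C\in\CC\mid p\notin C\}\Bigr)>0
\quad\text{whenever }p\notin\bigcap\CC .
\]
We prove two theorems about \eqref{eq:alg}. Theorem~\ref{thm:A} makes an assumption on the sets or on $\epsilon$, and Theorem~\ref{thm:B} makes an assumption on the weight functions. The five convergence theorems of \cite{KPH18} are the following cases of them.

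\begin{center}
\begin{tabular}{ll}
First: & Theorem~\ref{thm:A}(i), with $\epsilon=0$ and all $\bm v^k=0$.\\
Second: & Theorem~\ref{thm:B}, with all $\bm v^k=0$.\\
Third: & Theorem~\ref{thm:A}(ii), with $\epsilon=0$ and all $\bm v^k=0$.\\
Fourth: & Theorem~\ref{thm:A}(i) and (ii), with $\epsilon=0$, and Theorem~\ref{thm:B}.\\
Fifth: & Theorem~\ref{thm:A}(iii).
\end{tabular}
\end{center}

The idea is that a convex function which no $P_i^\epsilon$ increases is not increased by strings or by averaging either, so its values along $(x^k)$ converge (Lemma~\ref{lem:descent}). The customary choice is the distance to a cluster point $s$ of $(x^k)$, but this is available only when $s\in\bigcap\CC$. Lemma~\ref{lem:potential} supplies a substitute that does not require $s$ to be feasible.

Several ingredients are borrowed. Lemma~\ref{lem:descent} is the usual quasi-Fej\'er argument (see \cite{Comb01}), applied to a general convex function. The convexity of $\|y\|^2-d(y,F)^2$ for an arbitrary nonempty set $F$ is an observation of Asplund \cite{Aspl69}. Testing a step against a point of an inscribed ball, as in case~4 of Lemma~\ref{lem:potential}, is the classical way to treat Fej\'er monotone sequences when there is an interior point \cite[Prop.~5.10]{BaCo17}. Separating the sets that contain a cluster point from those that stay away from it is done in \cite[sec.~4]{KPH18}, and the estimates \eqref{eq:two} below are essentially Lemmas~3.6 and~3.7 of that paper. All of these are proved here. What we believe to be new is the use of Asplund's function as a single Lyapunov function for all the projections.

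\section{First, Third, and Fifth Convergence Theorems}

\begin{theorem}\label{thm:A}
Assume one of the following:
\begin{enumerate}
\item[(i)] $\bigcap\CC$ has an interior point (equivalently, it contains an $n$-simplex).
\item[(ii)] $\UASC(\CC)$ holds.
\item[(iii)] $\epsilon>0$.
\end{enumerate}
Then $(x^k)$ converges to a point $s$, and $d(s,C_j)\leq\epsilon$ for every $j$ that satisfies $\sum_{k=0}^\infty\sum_{\iota\in\Ivecs\langle j\rangle}w^k(\iota)=\infty$.
\end{theorem}

When $\epsilon=0$ the inequality says that $s\in C_j$, because $C_j$ is closed. The proof is given in sec.~\ref{sec:proofA}.

\subsection{Preliminary Results}

None of (i)--(iii) is assumed in this subsection. A \emph{potential} is a convex function $V:\R^n\to\R$ such that $V(P_i^\epsilon(y))\leq V(y)$ for all $i$ and $y$. Thus a potential is nonincreasing along every string. By \eqref{eq:step}, the function $y\mapsto\|y-c\|$ and its square are potentials for each $c\in\bigcap\CC$, and in particular for $c=0$.

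\begin{lemma}\label{lem:descent}
The sequence $(x^k)$ is bounded. If $V$ is a potential, then $V(x^k)$ converges, and the nonnegative numbers
\[
\Delta_k=\sum_{\iota\in\Ivecs}w^k(\iota)\bigl(V(x^k)-V(P^\epsilon[\iota](x^k))\bigr)
\]
have a finite sum.
\end{lemma}

\begin{proof}
For any potential $V$, convexity and \eqref{eq:alg} give
\begin{equation}\label{eq:jensen}
V(x^{k+1}-\bm v^k)\leq V(x^k)-\Delta_k .
\end{equation}
In particular $\|x^{k+1}-\bm v^k\|\leq\|x^k\|$. Hence all the points $x^k$ and $x^{k+1}-\bm v^k$ lie in the closed ball of radius $\|x^0\|+\sum_l\|\bm v^l\|$ about $0$.

A real-valued convex function on $\R^n$ is Lipschitz on bounded sets \cite[Thm.~10.4]{Rock70}, so $V$ has a Lipschitz constant $\Lambda$ on this ball. By \eqref{eq:jensen}, the bounded sequence $b_k=V(x^k)+\Lambda\sum_{l\geq k}\|\bm v^l\|$ satisfies $b_{k+1}\leq b_k-\Delta_k$. Therefore $\sum_k\Delta_k<\infty$ and $b_k$ converges, and so does $V(x^k)$.
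\end{proof}

We will need the summability only for the potential $\|y\|^2$. Writing
\[
D_k(\iota)=\|x^k\|^2-\|P^\epsilon[\iota](x^k)\|^2\geq0
\qquad\text{and}\qquad
D_k=\sum_{\iota\in\Ivecs}w^k(\iota)D_k(\iota),
\]
we have
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty D_k<\infty .
\end{equation}

\begin{lemma}\label{lem:potential}
Let $s\in\R^n$ and $\rho>0$, let $F=\{z\mid\|z-s\|\geq\rho\}$, and define
\[
h(y)=d(y,F)=\max(0,\rho-\|y-s\|),\qquad V(y)=\|y\|^2-h(y)^2 .
\]
Then $V$ is a potential, provided that each index $i$ satisfies at least one of these conditions:
\begin{enumerate}
\item[1.] $s\in C_i$.
\item[2.] $C_i\subseteq F$.
\item[3.] $\rho\leq\epsilon$.
\item[4.] $C_i$ contains the closed ball of radius $\rho$ about $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $V(y)=\sup_{z\in F}(2y\cdot z-\|z\|^2)$ is a supremum of affine functions, so it is convex. Let $y'=P_i^\epsilon(y)$ and $\ell=\|y-y'\|$. We must show that
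\begin{equation}\label{eq:goal}
h(y)^2-h(y')^2\leq\|y\|^2-\|y'\|^2 .
\end{equation}
We may assume $\ell>0$, in which case $y'\in C_i$ and $\ell\geq\epsilon$.

By \eqref{eq:step} with $c=0$, the right side of \eqref{eq:goal} is at least $\ell^2$. In the first three cases the left side is at most $\ell^2$. In case~1, \eqref{eq:step} with $c=s$ gives $h(y)\leq h(y')$. In case~2 we have $y'\in F$, so $h(y)\leq\ell$. In case~3 we have $h(y)\leq\rho\leq\ell$.

In case~4, the left side is at most $2\rho\ell$, because $h$ is $1$-Lipschitz with values in $[0,\rho]$. The point $c=\rho(y-y')/\ell$ belongs to $C_i$, so $\|y'-c\|^2\leq\|y-c\|^2$. Expanding the squares shows that the right side is at least $2c\cdot(y-y')=2\rho\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}\label{sec:proofA}

Let $s$ be a cluster point of the bounded sequence $(x^k)$. Lemma~\ref{lem:potential} applies for every sufficiently small $\rho>0$: under (i) all indices satisfy condition~4, under (ii) each satisfies condition~1 or condition~2, and under (iii) condition~3 holds. For any such $\rho$, Lemma~\ref{lem:descent} shows that
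\[
h(x^k)^2=\|x^k\|^2-V(x^k)
\]
converges. As $s$ is a cluster point, the limit is $h(s)^2=\rho^2$. By the formula for $h$, this means that $x^k\to s$.

Now suppose $d(s,C_j)>\epsilon$, and decrease $\rho$ if necessary so that $\rho\leq d(s,C_j)-\epsilon$. If $\iota\in\Ivecs\langle j\rangle$, then the string of $\iota$ from $x^k$ passes through a point $y$ with $d(y,C_j)\leq\epsilon$, and such a point lies in $F$. Since neither the norm nor $V$ increases along the string,
\[
\|P^\epsilon[\iota](x^k)\|^2\leq\|y\|^2=V(y)\leq V(x^k)=\|x^k\|^2-h(x^k)^2 .
\]
Thus $D_k(\iota)\geq h(x^k)^2$ for all $\iota\in\Ivecs\langle j\rangle$, and so
\[
h(x^k)^2\sum_{\iota\in\Ivecs\langle j\rangle}w^k(\iota)\leq D_k .
\]
As $h(x^k)\to\rho>0$, it follows from \eqref{eq:sum} that $\sum_k\sum_{\iota\in\Ivecs\langle j\rangle}w^k(\iota)<\infty$. \hfill\qedsymbol

\section{Second Convergence Theorem}

The theorem of this section places no further condition on the sets. Let $L_k$ be the greatest length of an index vector $\iota$ with $w^k(\iota)>0$. For $\iota\in\Ivecs\langle i\rangle$ let $\Pos(i,\iota)=\min\{p\mid\iota_p=i\}$, and put
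\[
a_k(i)=\sum_{\iota\in\Ivecs\langle i\rangle}\frac{w^k(\iota)}{\Pos(i,\iota)} .
\]

\begin{theorem}\label{thm:B}
Let $\epsilon=0$. Assume there are integers $0\leq\kappa_1<\kappa_2<\cdots$ and numbers $f_1,f_2,\ldots\in[0,1]$, with $\sum_rf_r=\infty$, that have the following properties:
\begin{enumerate}
\item[\textbf{C1}:] $\sum_{k=\kappa_r}^{\kappa_{r+1}-2}L_k\leq1/f_r$ whenever $f_r>0$ (an empty sum being $0$).
\item[\textbf{C2}:] If $C_i\neq\R^n$, then $\max_{\kappa_r\leq k<\kappa_{r+1}}a_k(i)\geq f_r$ for all $r$ beyond a threshold that may depend on $i$.
\end{enumerate}
Then $(x^k)$ converges, and its limit belongs to $\bigcap\CC$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:B}}

Let $y_0,\dots,y_m$ be the string of $\iota$ from $x^k$. Adding up \eqref{eq:step} with $c=0$ along it gives $\sum_{q=1}^m\|y_q-y_{q-1}\|^2\leq D_k(\iota)$. By the triangle and Cauchy--Schwarz inequalities, $\|y_p-x^k\|^2\leq p\,D_k(\iota)$ for $1\leq p\leq m$. We sum this with the weights $w^k(\iota)$ in two ways. Taking $p=\Pos(i,\iota)$ for $\iota\in\Ivecs\langle i\rangle$, so that $y_p\in C_i$, gives the first inequality below. Taking $p=m\leq L_k$ and using the convexity of the squared norm gives the second:
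\begin{equation}\label{eq:two}
a_k(i)\,d(x^k,C_i)^2\leq D_k,
\qquad
\|x^{k+1}-\bm v^k-x^k\|^2\leq L_kD_k .
\end{equation}

Let $E_r=\sum_{\kappa_r\leq k<\kappa_{r+1}}D_k$. By \eqref{eq:sum} we have $\sum_rE_r<\infty=\sum_rf_r$, so there is an infinite set $R\subseteq\{r\mid f_r>0\}$ along which $E_r/f_r\to0$. As $(x^k)$ is bounded, we can thin out $R$ so that $x^{\kappa_r}$ tends to some point $s$ along $R$.

Fix any $i$ with $C_i\neq\R^n$. For each large $r\in R$, condition \textbf{C2} provides a $k$ with $\kappa_r\leq k<\kappa_{r+1}$ and $a_k(i)\geq f_r$. Then
\begin{align*}
d(x^{\kappa_r},C_i)
&\leq d(x^k,C_i)+\sum_{l=\kappa_r}^{k-1}\|x^{l+1}-x^l\|\\
&\leq\sqrt{D_k/f_r}+\sum_{l=\kappa_r}^{k-1}\bigl(\sqrt{L_lD_l}+\|\bm v^l\|\bigr)
&&\text{by \eqref{eq:two}}\\
&\leq2\sqrt{E_r/f_r}+\sum_{l\geq\kappa_r}\|\bm v^l\|
&&\text{by Cauchy--Schwarz and \textbf{C1}.}
\end{align*}
The last expression tends to $0$ along $R$, so $s\in C_i$. Since $s$ does not depend on $i$, we have $s\in\bigcap\CC$, and $y\mapsto\|y-s\|$ is a potential. By Lemma~\ref{lem:descent} the sequence $\|x^k-s\|$ converges. It has a subsequence that tends to $0$, so $x^k\to s$. \hfill\qedsymbol

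\section{Discussion and Conclusion}

The hypotheses of the first, third, and fifth theorems of \cite{KPH18} turn out to be three ways of guaranteeing the same inequality \eqref{eq:goal} for a single projection. Once it is known, convexity takes care of strings, averages, and perturbations together. In particular, two of the longer arguments of \cite{KPH18} are no longer needed. One bounds how fast the iterates can leave a neighborhood of a cluster point and then counts their returns to it. The other obtains the fourth theorem by restarting the unperturbed algorithm from every perturbed iterate and comparing the limits. Our proof of Theorem~\ref{thm:B} stays closer to the original. The saving there is that one subsequence serves all the sets at once, with the perturbations already included.

Because Lemma~\ref{lem:potential} is checked one index at a time, hypotheses (i) and (ii) can also be mixed. Suppose $\CC=\CC'\cup\CC''$, where $\UASC(\CC')$ holds and some point of $\bigcap\CC'$ is interior to $\bigcap\CC''$. Take that point as the origin. For any $s$ and all small $\rho$, each member of $\CC'$ satisfies condition~1 or~2 of the lemma and each member of $\CC''$ satisfies condition~4. So the argument of sec.~\ref{sec:proofA} yields the conclusion of Theorem~\ref{thm:A} in this case too. For example, let $\CC'$ consist of one line through the origin of $\R^2$, and let $\CC''$ consist of the half-planes $\{y\mid u\cdot y\leq1\}$ with $u$ in a countable dense subset of the unit circle. This collection satisfies the mixed hypothesis, but neither (i) nor (ii).

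\begin{thebibliography}{Comb01}

\bibitem[AhCe89]{AhCe89} R. Aharoni and Y. Censor, Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, \emph{Linear Algebra Appl.}, Vol.~120, 165--175, 1989.

\bibitem[Aspl69]{Aspl69} E. Asplund, \v{C}eby\v{s}ev sets in Hilbert space, \emph{Trans. Amer. Math. Soc.}, Vol.~144, 235--240, 1969.

\bibitem[BaCe26]{BaCe26} K. Barshad and Y. Censor, Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators, arXiv:2603.14270, 2026.

\bibitem[BaBo96]{BaBo96} H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, \emph{SIAM Rev.}, Vol.~38, 367--426, 1996.

\bibitem[BaCo17]{BaCo17} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, Cham, 2017.

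\bibitem[CEH01]{CEH01} Y. Censor, T. Elfving, and G. T. Herman, Averaging strings of sequential iterations for convex feasibility problems, in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and their Applications}, Elsevier, Amsterdam, 101--114, 2001.

\bibitem[CRZ22]{CRZ22} Y. Censor, D. Reem, and M. Zaknoon, A generalized block-iterative projection method for the common fixed point problem induced by cutters, arXiv:2204.09770, 2022.

\bibitem[Comb97]{Comb97} P. L. Combettes, Hilbertian convex feasibility problem: convergence of projection methods, \emph{Appl. Math. Optim.}, Vol.~35, 311--330, 1997.

\bibitem[Comb01]{Comb01} P. L. Combettes, Quasi-Fej\'erian analysis of some optimization algorithms, in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and their Applications}, Elsevier, Amsterdam, 115--152, 2001.

\bibitem[KPH18]{KPH18} T. Y. Kong, H. Pajoohesh, and G. T. Herman, String-averaging algorithms for convex feasibility with infinitely many sets, arXiv:1807.00234, 2018.

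\bibitem[Rock70]{Rock70} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem[Szwa07]{Szwa07} R. Szwarc, Convergence of weighted averages of relaxed projections, arXiv:0709.2245, 2007.

\end{thebibliography}
\end{document}
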